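# HOW MANY TABLES DOES STABLE DOUBLE Q-LEARNING NEED? THE BIAS–STABILITY TRADE-OFF AND A HEDGED VARIANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Q-learning converges on deterministic problems in whatever order state–action pairs are visited, but its target overestimates. The double Q-learning target does not overestimate, but the algorithm can be unstable. This paper determines the cost of having both properties. We consider algorithms that keep $N$ tables, update one randomly chosen table per sample with a constant step-size $\alpha\le 1/2$, and compute targets from the tables by an essentially arbitrary rule. A rule is *worst-case stable* if it converges on noiseless problems under every adaptive order that visits all pairs infinitely often. It is *non-overestimating* if no target has positive bias when the table entries are independent and unbiased. With $m$ actions and discount factor $\gamma>1/2$, the least number of tables that permits both properties is

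$$(1+o(1))\,\frac{\ln m}{\ln\big(\gamma/(2\gamma-1)\big)}\qquad(m\to\infty).$$

For $\gamma\ge3/4$ this number is of order $\ln m/(1-\gamma)$ for every $m\ge2$. It is attained by a new rule that replaces the greedy selection in double Q-learning with exponential weights. The obstruction also appears under uniform i.i.d. sampling. For fixed $N$, $\alpha$ and $\gamma>1/2$, and with sufficiently many actions, every non-overestimating rule whose output lies within the range of its inputs can amplify noise exponentially in the number of states.

## 1 INTRODUCTION

Q-learning (Watkins & Dayan, 1992) bootstraps from a maximum of noisy estimates, and this maximum is biased upward (Thrun & Schwartz, 1993). Double Q-learning (van Hasselt, 2010) selects an action with one table and evaluates it with another. When the tables are independent and unbiased, the resulting target has no positive bias.

Anonymous (2026) recently showed that this repair has a dynamical cost. The switching family of constant step-size double Q-learning can contain unstable modes, and simulations with unequal table probabilities exhibit persistent errors. That work restores stability by letting one table track the other. However, its certificate needs fast tracking, whereas its experiments reduce bias through slow tracking. This leaves open whether the conflict belongs to these particular algorithms or to bias removal itself.

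We show that it is unavoidable throughout a class that includes double Q-learning, Maxmin Q-learning, and ensemble averaging, and we quantify it. The mechanism is as follows. A poor action whose estimates happen to be high can be indistinguishable from a good action. A rule that does not overestimate must therefore mark down some actions that look good. When this markdown falls on the optimal action, it adds to the error that the action already carries, and bootstrapping passes the enlarged error to the preceding state. Stability limits the markdown to a fraction $(1-\gamma)/\gamma$ of the disagreement between the tables. Many tables are needed before so small a markdown can cancel the bias.

The paper makes four contributions, under the definitions of Section 3.

First, we identify the least optimistic stable target. For $\alpha\le1/2$, every worst-case stable rule that is scale-equivariant, or common to all tables, has a target at least as large as a penalized maxmin value almost everywhere. Any smaller penalty gives a stable rule. This yields the exact bias–stability frontier of these rules for every integrable error distribution with a density.

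Second, we construct a non-overestimating rule, Hedged Multiple Q-learning, which is stable once $N-1>\frac{\gamma}{1-\gamma}(\ln m+4)$. Its stability follows from a regret bound. It needs no condition on the step-size in $(0,1)$, on the positive table probabilities, or on the ratios of visit frequencies.

Third, we prove a lower bound on the number of tables that matches this construction, including the leading constant as $m\to\infty$. For $\gamma=0.99$, $\alpha\le1/2$ and 18 actions, the necessary number lies between 141 and 684.

Finally, we prove the noise amplification result stated in the abstract. It uses no adversarial sampling and applies in particular to double Q-learning with a fair coin.

## 2 RELATED WORKS

The non-positive bias of the double estimator is due to van Hasselt (2010), and van Hasselt (2013) studies its cross-validation extensions. Ensemble versions include Maxmin Q-learning (Lan et al., 2020) and ensemble bootstrapping (Peer et al., 2021). Penalizing disagreement between estimators is also an established device (Ciosek et al., 2019). Lan et al. prove convergence for targets that are nonexpansive in the sup norm. Our results characterize how far a stable target can depart from that class.

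Xiong et al. (2020) and Zhao et al. (2021) give finite-time bounds for double Q-learning with a fair coin, using step-sizes that vanish or are small relative to the problem. Worst-case behavior is studied through switching systems by Lee (2026) for Q-learning and by Anonymous (2026) for two-table methods. Ren et al. (2021) show that approximation noise can give double Q-learning non-optimal approximate fixed points. These negative results concern specific algorithms. To our knowledge, no earlier result bounds the number of tables that an arbitrary stable, non-overestimating rule needs.

Several of our tools are classical. The shrinking-box argument follows Bertsekas & Tsitsiklis (1996). Adversarial update orders go back to the counterexamples of Williams & Baird (1993). Hiding one distribution among many is the second-moment method of hypothesis testing (Ingster & Suslina, 2003).

The hedged rule combines exponential weights (Littlestone & Warmuth, 1994), their optimistic form (Steinhardt & Liang, 2014), and progressive validation (Blum et al., 1999). Cross-validated softmax weights are used for inference on an optimal index by Zhang et al. (2024); see also Lei (2025). Høgsgaard et al. (2026) prove a deterministic leave-one-out inequality for exponential weights with bounded losses. The inequality needed here compares with the maxmin value, assumes no known scale, and has an asymptotically optimal constant.

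## 3 PRELIMINARIES

### 3.1 Notation

Let $m\ge2$ be the number of actions and let $H:=\gamma/(1-\gamma)$. The rows of a matrix $y\in\mathbb R^{m\times N}$ correspond to actions and its columns to tables. Its maxmin value, maximum and spread are

$$L(y):=\max_a\min_j y_{aj},\qquad U(y):=\max_{a,j}y_{aj},\qquad \Delta(y):=\max_{a,i,j}|y_{ai}-y_{aj}|.$$

Note that $U\le L+\Delta$.

### 3.2 Discounted Markov decision processes

We consider finite Markov decision processes (MDPs) with state space $\mathcal S$, discount factor $\gamma\in(0,1)$, and bounded, possibly random rewards. The optimal value functions are $Q^*$ and $V^*$. The *noise level* $\sigma$ is the least constant such that

$$|r+\gamma V^*(s')-Q^*(s,a)|\le\sigma$$

almost surely for every pair $(s,a)$. An MDP is *noiseless* if $\sigma=0$. Deterministic MDPs are noiseless.

### 3.3 Multi-table Q-learning

**Definition 1.** *A target rule is a tuple $F=(F_1,\dots,F_N)$ of locally bounded Borel functions $\mathbb R^{m\times N}\to\mathbb R$, each continuous almost everywhere, such that $F_j(y)=\max_a q_a$ whenever all columns of $y$ equal $q$. The rule is shared if $F_1=\dots=F_N$. It is homogeneous if $F_j(cy)=cF_j(y)$ for all $c>0$ and all $j$.*

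Write $Q_k(s)\in\mathbb R^{m\times N}$ for the entries of the tables $Q_k^1,\dots,Q_k^N$ at state $s$. At step $k$, a pair $(s_k,a_k)$ is chosen, possibly as a function of the history. A table $J_k$ is then drawn independently with $\mathbb P(J_k=j)=p_j>0$, and $(r_{k+1},s_k')$ is drawn from the MDP. A single entry is updated, with a constant step-size $\alpha\in(0,1)$:

$$Q^{J_k}_{k+1}(s_k,a_k)=(1-\alpha)Q^{J_k}_k(s_k,a_k)+\alpha\big(r_{k+1}+\gamma F_{J_k}(Q_k(s_k'))\big).\tag{1}$$

The error is $e_k:=\max_j\|Q^j_k-Q^*\|_\infty$.

Maxmin Q-learning is the shared rule $F_j=L$. Double Q-learning has $F_1(y)=y_{a2}$, where $a$ maximizes the first column, and $F_2$ is defined symmetrically.

### 3.4 Stability and overestimation

**Definition 2.** *Given $\gamma$, $\alpha$ and $(p_j)$, a rule is worst-case stable if $e_k\to0$ almost surely for every noiseless MDP with $m$ actions, every initialization, and every way of choosing pairs that almost surely visits each pair infinitely often.*

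**Definition 3.** *A rule is non-overestimating if $\mathbb E F_j(Y)\le\max_a\mu_a$ for all $j$, whenever $Y$ is a bounded random matrix with independent entries and $\mathbb EY_{ai}=\mu_a$ for all $a,i$.*

Q-learning satisfies Definition 2 and double Q-learning satisfies Definition 3. The latter is the one-step property proved by van Hasselt (2010). It does not assert that the iterates of (1) remain independent or unbiased.

## 4 FINITE-TIME BOUND UNDER A SPREAD CONDITION

Divide time into consecutive epochs, each ending as soon as every entry of every table has been updated in it. Let $n_k$ be the number of epochs completed in the first $k$ steps.

**Theorem 1.** *Suppose that, for some $\lambda\ge0$ with $\rho:=\gamma(1+\lambda)<1$,*

$$L-\lambda\Delta\le F_j\le U\qquad\text{for all }j.\tag{2}$$

*Put $w:=2(1-\gamma)/(1-\rho)$, $\theta:=1-\alpha(1-\rho)/2$ and $B:=we_0+2\sigma/(1-\rho)$. For every MDP and every way of choosing pairs, the following statements hold.*

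*(i) Almost surely, for all $k$,*

$$e_k\le w\theta^{n_k}e_0+\frac{2\sigma}{1-\rho}.$$

*In particular, $F$ is worst-case stable.*

*(ii) For every $k\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$e_k\le w\theta^{n_k}e_0+\frac{5B}{1-\rho}\sqrt{2\alpha\ln\frac{2N|\mathcal S|mk}{\delta}}.$$

Section A.1 contains the proof. The condition $\rho<1$ is equivalent to $\lambda<1/H$. Double Q-learning satisfies (2) with $\lambda=1$, because the selected entry is at least $L$ and the other entry in its row differs from it by at most $\Delta$.

**Remark 1.** A joint spectral radius certificate follows under the stronger condition $\gamma(1+2\lambda)<1$. If $x$ is the error matrix at $s$, then (2) gives $|F_j(Q(s))-V^*(s)|\le(1+2\lambda)\max_{a,i}|x_{ai}|$. Hence $F_j(Q(s))-V^*(s)=\langle c,x\rangle$ for some $c$ with $\|c\|_1\le1+2\lambda$. Under i.i.d. sampling with smallest pair probability $d_{\min}$, every resulting conditional-mean matrix has $\infty$-norm at most $1-\alpha d_{\min}(1-\gamma(1+2\lambda))\min_jp_j$.

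## 5 NECESSARY STABILITY CONDITION

The threshold $1/H$ in Theorem 1 cannot be improved by any choice of rule.

**Theorem 2.** *Let $\alpha\le1/2$ and let $F$ be worst-case stable. For every $M>0$ there is a table $j$ such that*

$$F_j(y)\ge L(y)-M/H\tag{3}$$

*at every continuity point $y$ of $F_j$ with $\Delta(y)<M$. If $F$ is shared or homogeneous, there is a table $j$ such that, at every continuity point of $F_j$,*

$$F_j\ge L-\Delta/H.\tag{4}$$

Section A.2 shows that if (3) fails for every $j$, the error can be kept away from zero with probability one on an MDP with $2N+1$ states. The construction controls only which pair is visited. For shared rules, control of the table as well gives a counterexample with no randomness, which also covers vanishing step-sizes.

**Proposition 1.** *Let $F$ be shared and continuous at every matrix with equal columns. Suppose that (4) fails at some continuity point. Then there exist a deterministic three-state MDP, an initialization, and $\bar\alpha>0$ with the following property. If each entry uses any sequence of step-sizes in $(0,\bar\alpha]$ with infinite sum, then some deterministic schedule updates every entry infinitely often and keeps $e_k$ bounded away from zero.*

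Section A.3 contains the proof. Theorems 1 and 2 together determine the smallest bias that a stable rule can have.

**Corollary 1.** *Let $\alpha\le1/2$ and let $Y$ be an integrable random matrix with a density. Over all worst-case stable rules that are shared or homogeneous,*

$$\inf_F\ \max_j\ \mathbb EF_j(Y)=\mathbb EL(Y)-\frac{\mathbb E\Delta(Y)}{H}.$$

*If the entries of $Y$ are independent standard Gaussians, and $N\ge2$ and $\gamma$ are fixed, this value equals*

$$\Big(1-\frac{\sqrt{2N}}{H}+o(1)\Big)\sqrt{\frac{2\ln m}{N}}\qquad(m\to\infty).$$

Section A.4 contains the proof. The factor $\sqrt{2\ln m/N}$ is the asymptotic bias obtained by averaging the tables and then maximizing. Thus, with many actions, two tables can remove Gaussian bias stably when $\gamma<2/3$, and cannot when $\gamma>2/3$. At $\gamma=0.99$, some target of every such two-table rule retains a fraction $97/99-o(1)$ of that bias.

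**Remark 2.** The tracking algorithm AT-DQ of Anonymous (2026) is not of the form (1), but its certified regime behaves similarly. Take a state whose actions all terminate with standard Gaussian rewards, and a tracking step-size $\beta\le1$. In steady state, the variance $V$ of an entry of $Q^1$ and its covariance $C$ with the tracking entry satisfy $C=(1-\alpha)((1-\beta)C+\beta V)$. By Gaussian regression, the target retains the fraction $C/V\ge1-\alpha/\beta$ of the bias of Q-learning. The certificate in that paper requires $\beta/\alpha>2H$, so this fraction exceeds $1-1/(2H)$.

## 6 HEDGED MULTIPLE Q-LEARNING

We now construct a non-overestimating rule that satisfies (2) with small $\lambda$. Regard the columns of $y$ as rounds of an online game in which the actions are experts. The double estimator follows the leader of the first round and is paid in the second. Following the leader can lose a full spread in every round, so we use exponential weights instead.

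Let $N\ge2$, $\nu:=m^{-1/(N-1)}$ and $\ell_i(a):=\min_{j\le i}y_{aj}$. For $2\le i\le N$ and $r>0$, define a probability vector on actions by

$$\pi_i^r(a)\ \propto\ \exp\Big(\frac{i\,\ell_{i-1}(a)}{\nu r}\Big).$$

Let $\pi_i^0$ be its limit as $r\downarrow0$, which is uniform on the maximizers of $\ell_{i-1}$. Let $\Delta_i$ be the spread of $y$ after column $i$ is deleted. *Hedged Multiple Q-learning* is (1) with the shared rule

$$G(y):=\frac1{N-1}\sum_{i=2}^N\sum_a\pi_i^{\Delta_i}(a)\,y_{ai}.$$

The rule has no tuning parameter. For $N=2$ it is the double estimator with the first table as selector.

**Theorem 3.** *The rule $G$ is non-overestimating, and it is exactly unbiased when all the means $\mu_a$ in Definition 3 are equal. It satisfies (2) with*

$$\lambda_{m,N}:=1-m^{-1/(N-1)}+\frac4{N-1}\ \le\ \frac{\ln m+4}{N-1}.$$

*Consequently, Theorem 1 applies to $G$ whenever $\lambda_{m,N}<1/H$.*

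Section A.5 contains the proof. Our main result is that this number of tables is asymptotically optimal. Fix $\alpha\le1/2$. Let $N^*(\gamma,m)$ be the least $N$ for which some rule is both non-overestimating and worst-case stable with $p_j=1/N$.

**Theorem 4.** *The following statements hold.*

*(i) If $\gamma<1/2$, then $N^*(\gamma,m)=2$.*

*(ii) If $\gamma>2/3$, then for every $m\ge2$,*

$$(H/2-1)\ln m\le N^*(\gamma,m)\le H(\ln m+4)+2.$$

*(iii) For every $\gamma_0\in(1/2,1)$, uniformly in $\gamma\in[\gamma_0,1)$,*

$$N^*(\gamma,m)=(1+o(1))\frac{\ln m}{\ln\big(\gamma/(2\gamma-1)\big)}\qquad(m\to\infty).$$

*The same statements hold for any other choice of positive table probabilities.*

Section A.6 contains the proof. The lower bounds cover all rules in Definition 1, including those that are neither shared nor homogeneous.

**Remark 3.** It matters that Definition 3 constrains every target. One can run ordinary Q-learning in the first table and use the second table only to evaluate its greedy actions. The second target then does not overestimate, but the first keeps the entire bias of Q-learning.

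## 7 NOISE AMPLIFICATION UNDER I.I.D. SAMPLING

The counterexamples in Section 5 choose the order of updates. The next theorem shows that, with enough actions, uniform sampling produces the same effect.

**Theorem 5.** *Fix $\gamma>1/2$, $N\ge2$, $\alpha\in(0,1)$ and positive table probabilities. There is a constant $C=C(\gamma,N,\alpha)$ with the following property. Let $d\ge1$, $m\ge\exp(Cd^3)$ and $\sigma>0$. Let $F$ be any non-overestimating rule with $\min_{a,i}y_{ai}\le F_j(y)\le U(y)$ for all $j$ and $y$. Then there is an MDP with $d+3$ states and noise level at most $\sigma$ on which, under uniform i.i.d. sampling of pairs and zero initialization,*

$$\limsup_{k\to\infty}\mathbb Ee_k\ \ge\ \frac{\sigma}{4}(2\gamma)^d.$$

Section A.7 contains the proof. For comparison, Theorem 1(i) bounds the limiting error of Q-learning by $2\sigma/(1-\gamma)$ on every MDP. For $\gamma<1/2$, it bounds that of double Q-learning by $2\sigma/(1-2\gamma)$. The threshold $1/2$ in Theorem 5 is therefore sharp.

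## 8 CONCLUSION

Among algorithms of the form (1) with $\alpha\le1/2$, worst-case stability and a non-overestimating target are compatible for $\gamma\ge3/4$ only with order $\ln m/(1-\gamma)$ tables. Exponential weighting across tables attains the optimal number asymptotically. The instability of double Q-learning is thus a consequence of removing the bias with only two tables.

Three limits of these results should be noted. Non-overestimation is a one-step property. Algorithms that buffer transitions and update all tables together lie outside (1). Finally, Theorem 5 needs very many actions, and the exact dependence of the necessary number of tables on $\alpha$ under i.i.d. sampling remains open.

## A PROOFS

### A.1 Proof of Theorem 1

Suppose that all errors $Q^i(s,a)-Q^*(s,a)$ at a state $s$ lie in $[-v,u]$, with $u,v\ge0$. Then $U\le V^*(s)+u$, $L\ge V^*(s)-v$ and $\Delta\le u+v$. By (2),

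$$-\rho v-\gamma\lambda u\ \le\ \gamma\big(F_j(Q(s))-V^*(s)\big)\ \le\ \gamma u.\tag{5}$$

**Lemma 1.** *Let an array $x_k$ be updated in the same order as the tables, the selected entry following $x\leftarrow(1-\alpha)x+\alpha t_k$. Let $b\ge0$. Suppose that $t_k\in[-\rho v-\gamma\lambda u-b,\ \gamma u+b]$ whenever $u,v\ge0$ and all entries of $x_k$ lie in $[-v,u]$. Then*

$$\|x_k\|_\infty\le w\theta^{n_k}\|x_0\|_\infty+\frac{2b}{1-\rho},\qquad |t_k|\le w\|x_0\|_\infty+\frac{2b}{1-\rho}.$$

*Proof.* For $c\ge0$, let

$$I(c):=\Big[-wc-\frac{2b}{1-\rho},\ c+\frac b{1-\gamma}\Big].$$

Since $\gamma\lambda=\rho-\gamma\le1-\gamma$, we have

$$\rho+\frac{\gamma\lambda}{w}\le\frac{1+\rho}2,\qquad \frac{2\rho b}{1-\rho}+\frac{\gamma\lambda b}{1-\gamma}+b\le\frac{2b}{1-\rho}.$$

Also $\gamma\le(1+\rho)/2$. Hence, if all entries lie in $I(c)$, then $t_k\in I((1+\rho)c/2)$. It follows that all entries remain in $I(c)$, and that each entry enters $I(\theta c)$ at its next update and stays there. Start from $c=\|x_0\|_\infty$, which is valid because $w\ge1$, and iterate over epochs. □

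For (i), let $x_k$ be the error array and let

$$t_k:=r_{k+1}+\gamma F_{J_k}(Q_k(s_k'))-Q^*(s_k,a_k).$$

By (5), Lemma 1 applies with $b=\sigma$. This proves the bound and also gives $|t_k|\le B$. If every pair is visited infinitely often, the independent table draws ensure that $n_k\to\infty$ almost surely. Taking $\sigma=0$ gives worst-case stability.

For (ii), let $\bar t_k$ be the conditional mean of $t_k$ given the history and $(s_k,a_k,J_k)$. By the Bellman equation, $\bar t_k$ is an average over $s'$ of the middle expression in (5). Define an array $Z$, initially zero, by updating the selected entry as

$$Z\leftarrow(1-\alpha)Z+\alpha(t_k-\bar t_k).$$

After its $n$th update, an entry of $Z$ is a weighted sum of $n$ martingale differences, indexed by that entry's own updates. Set these differences to zero if the updates never occur. Each has conditional range at most $2B$, and the squared weights sum to at most $\alpha$. By the Azuma–Hoeffding inequality, the sum exceeds $\zeta$ in absolute value with probability at most $2\exp(-\zeta^2/(2\alpha B^2))$.

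Take a union bound over the entries and over $n\le k$. With probability at least $1-\delta$, all entries of $Z$ up to time $k$ are bounded by

$$\zeta:=B\sqrt{2\alpha\ln(2N|\mathcal S|mk/\delta)}.$$

The error array minus $Z$ is updated with targets $\bar t_k$. On the event above, (5) shows that it satisfies the hypothesis of Lemma 1 up to time $k$ with $b=2\zeta$, because $\rho+\gamma\lambda\le2$. Adding back $Z$ gives the result. □

### A.2 Proof of Theorem 2

Suppose that, for some $M$, every $j$ has a continuity point $y^j$ of $F_j$ with $\Delta(y^j)<M$ and $F_j(y^j)<L(y^j)-M/H$. For a small $\varepsilon>0$, set

$$q^j_a:=\min_iy^j_{ai}+M-\varepsilon,\qquad v_j:=\max_aq^j_a=L(y^j)+M-\varepsilon.$$

Call $q^j_a-y_{ai}$ the *deficit* of an entry. If $\varepsilon$ is small enough, all deficits of $y^j$ lie in $(0,M)$. Since $1+1/H=1/\gamma$, we can also ensure that $F_j(y^j)<v_j-M/\gamma$. By continuity there are $\varepsilon'>0$ and products of open intervals $O_j\ni y^j$ such that, throughout $O_j$,

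$$\text{all deficits lie in }(\varepsilon',M),\qquad \gamma\,(v_j-F_j)>M.\tag{6}$$

*The MDP.* There is an absorbing state $z$ with zero reward. There are also two banks of states $(b,j)$, where $b\in\{0,1\}$ and $1\le j\le N$. Put $v(z):=0$ and $v((b,j)):=v_j$. From $(b,j)$, action $a$ moves to a uniformly random state $s'\in\{z,(1-b,1),\dots,(1-b,N)\}$ and pays $q^j_a-\gamma v(s')$.

The Bellman equation gives $V^*=v$ and $Q^*((b,j),a)=q^j_a$, so the MDP is noiseless. Initialize $Q((b,j))=y^j$ and $Q(z)=0$. The entries at $z$ remain zero.

*Rewriting one row.* Suppose that each state $(1-b,i)$ is in its box $O_i$, and leave this bank unvisited. Visit a fixed pair $((b,j),a)$ repeatedly. Its targets take finitely many values, so its deficits remain in a bounded interval.

When table $i$ is drawn and the successor is $z$, the deficit of that table changes by the map $x\mapsto(1-\alpha)x$. When the successor is $(1-b,i)$, it changes by $x\mapsto(1-\alpha)x+\alpha c_i$, where $c_i>M$ by (6).

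Since $\alpha\le1/2$, the images of $[0,c_i]$ under these two maps cover $[0,c_i]$. Thus, for every $n$, the desired deficit $q_a^j-y^j_{ai}$ is the image of some point of $[0,c_i]$ under a composition of $n$ of the maps. This composition contracts distances by $(1-\alpha)^n$.

Take $n$ large and concatenate the compositions for $i=1,\dots,N$. We obtain a list of $nN$ outcomes $(J,s')$ that puts row $a$ into its part of $O_j$, whatever its current value. Each block of $nN$ visits realizes this list with the same positive probability. Hence the row reaches its part of $O_j$ in finite time almost surely.

*The visiting order.* Rewrite every row of bank $b$ in this way, visiting each at least once. Then visit each pair at $z$, exchange the roles of the banks, and repeat. Almost surely, every pair is visited infinitely often. At all times the unvisited bank is in its boxes, so $e_k>\varepsilon'$ for all $k$. This contradicts stability and proves (3).

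For a shared rule, let $M\downarrow\Delta(y)$ in (3) to obtain (4). For a homogeneous rule, take the table $j$ given by (3) at scale $1$. Apply (3) to $y/M$ for $M>\Delta(y)$, and again let $M\downarrow\Delta(y)$. □

### A.3 Proof of Proposition 1

Write $F$ for the common target. Choose $M>\Delta(y)$ with $F(y)<L(y)-M/H$, and construct $q$, $v$, $O$ and $\varepsilon'$ as in (6). The states are the integers modulo 3. Action $a$ leads from $i$ to $i-1$ and pays $q_a-\gamma v$, so $Q^*(i,a)=q_a$.

Call a state *low* if its matrix lies in $O$. Call it *clean* if its deficits and $v-F$ all have absolute value at most $\varepsilon'$.

If $i-1$ is clean, repeated updates at $i$ drive all deficits to a common value of absolute value at most $\gamma\varepsilon'$. By continuity at matrices with equal columns, $v-F$ at $i$ tends to the same value. Thus $i$ becomes clean after finitely many updates of each entry.

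If $i-1$ is low and $i$ is clean, updates at $i$ move each deficit from at most $\varepsilon'$ toward a value larger than $M$. Because $F$ is bounded on $O$, a sufficiently small $\bar\alpha$ prevents a deficit from jumping over its interval in $O$. Stopping each entry in its interval makes $i$ low.

Start with state 0 low and states 1 and 2 equal to $Q^*$. Make state 1 low, and then make state 0 clean. The result is the initial configuration rotated by one place, so the procedure can be repeated forever. Every entry is updated infinitely often, and some state is always low. □

### A.4 Proof of Corollary 1

Since $Y$ has a density, it is almost surely a continuity point of every $F_j$. Inequality (4) therefore gives the lower bound. The shared rules $L-\lambda\Delta$ with $\lambda\uparrow1/H$ are stable by Theorem 1 and approach this bound.

For the Gaussian case, we use the following elementary fact. If $X_1,X_2,\dots$ are i.i.d. and integrable with $\ln\mathbb P(X_1>t)\sim-t^2/(2v)$, then $\mathbb E\max_{a\le m}X_a\sim\sqrt{2v\ln m}$. The upper bound comes from integrating the union bound. For the lower bound, the maximum is at least $X_1$, and it exceeds $(1-\varepsilon)\sqrt{2v\ln m}$ with probability tending to one.

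The minimum of a row has such a tail with $v=1/N$. The range of a row has such a tail with $v=2$, since its tail lies between that of $|Y_{a1}-Y_{a2}|$ and $N^2$ times that tail. Hence $\mathbb EL\sim\sqrt{2\ln m/N}$ and $\mathbb E\Delta\sim2\sqrt{\ln m}$. □

### A.5 Proof of Theorem 3

If all columns equal $q$, then every $\Delta_i$ is zero and $G=\max_aq_a$. For $N\ge3$, the function $G$ is continuous wherever all $\Delta_i>0$. For $N=2$, it is continuous away from ties. It is an average of entries, so it is locally bounded and $G\le U$. Thus $G$ is a target rule.

The vector $\pi_i^{\Delta_i}$ does not depend on column $i$. For $Y$ as in Definition 3,

$$\mathbb E\sum_a\pi_i^{\Delta_i}(a)Y_{ai}=\sum_a\mathbb E\big[\pi_i^{\Delta_i}(a)\big]\mu_a\le\max_a\mu_a,$$

with equality when the means coincide.

It remains to prove $G\ge L-\lambda_{m,N}\Delta$ when $r:=\Delta(y)>0$. We first use the weights $\pi_i:=\pi_i^r$, which are computed with the full spread. Put $\eta:=1/(\nu r)$ and

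$$W_i:=\sum_ae^{\eta i\ell_i(a)},\qquad Z_i:=\sum_ae^{\eta i\ell_{i-1}(a)}.$$

Since $W_{i-1}/Z_i=\langle\pi_i,e^{-\eta\ell_{i-1}}\rangle$, Jensen's inequality gives

$$\ln(Z_i/W_{i-1})\le\eta\langle\pi_i,\ell_{i-1}\rangle.\tag{7}$$

Let $g_i:=(\ell_{i-1}-\ell_i)/r$, whose entries lie in $[0,1]$. By convexity of the exponential and $\nu\le1$,

$$W_i/Z_i=\langle\pi_i,e^{-ig_i/\nu}\rangle\le1-\langle\pi_i,g_i\rangle+e^{-i}.$$

Apply the tangent bound $\ln t\le\ln\nu+t/\nu-1$ and add (7). Since $\eta r=1/\nu$, the result is

$$\ln\frac{W_i}{W_{i-1}}\le\eta\langle\pi_i,\ell_i\rangle+\ln\nu+\frac{1-\nu+e^{-i}}{\nu}.$$

Sum over $i=2,\dots,N$, and use

$$\ln W_N\ge\eta NL,\qquad \ln W_1\le\ln m+\eta(L+r),\qquad (N-1)\ln\nu=-\ln m.$$

The terms $\ln m$ cancel. As $\sum_{i\ge2}e^{-i}<1$, we obtain

$$\sum_{i=2}^N\langle\pi_i,\ell_i\rangle\ \ge\ (N-1)L-\big((N-1)(1-\nu)+2\big)r.\tag{8}$$

We now pass to the weights used by $G$. Choose two columns that realize the spread. For every other column $i$ we have $\Delta_i=r$, and hence $\langle\pi_i^{\Delta_i},y_{\cdot i}\rangle\ge\langle\pi_i,\ell_i\rangle$.

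For the two chosen columns, $\Delta_i\le r$ and $y_{\cdot i}\ge\ell_{i-1}-r$. The mean of a vector under its own exponential weights is nondecreasing in the inverse temperature, since the derivative is a variance. Therefore

$$\langle\pi_i^{\Delta_i},y_{\cdot i}\rangle\ge\langle\pi_i^{\Delta_i},\ell_{i-1}\rangle-r\ge\langle\pi_i,\ell_{i-1}\rangle-r\ge\langle\pi_i,\ell_i\rangle-r.$$

These columns cost at most $2r$ in total. Dividing (8) by $N-1$ gives $G\ge L-\lambda_{m,N}\Delta$. The stated upper bound on $\lambda_{m,N}$ follows from $1-e^{-x}\le x$. □

### A.6 Proof of Theorem 4

**Lemma 2.** *Let $\alpha\le1/2$. If an $N$-table rule is worst-case stable and non-overestimating, then for every $u\in(0,1)$,*

$$(1-u)\big(1-(1-u^N)^{m-1}\big)\le1/H.\tag{9}$$

*Proof.* Let the first row of $Y^0$ be constant and equal to $u$. Let all other entries be independent Bernoulli variables with mean $u$. Then $L(Y^0)=1$ if some row consists of ones, and $L(Y^0)=u$ otherwise. Thus $\mathbb EL(Y^0)-u$ is the left side of (9).

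Obtain $Y$ by adding independent uniform variables on $[-\varepsilon,\varepsilon]$ to all entries. Then $Y$ has a density, all its means equal $u$, and $\Delta(Y)<1+3\varepsilon$. Theorem 2 with $M=1+3\varepsilon$ provides a table $j$ for which

$$u\ge\mathbb EF_j(Y)\ge\mathbb EL(Y^0)-\varepsilon-(1+3\varepsilon)/H.$$

Let $\varepsilon\downarrow0$. □

(i) For $N=1$, Definition 1 forces $F=\max$, which overestimates. For $N=2$, double Q-learning is non-overestimating, and it is stable by Theorem 1 with $\lambda=1$.

(ii) Theorem 3 gives the upper bound with $N=\lfloor H(\ln m+4)\rfloor+2$. For the lower bound, take $u=m^{-1/N}$ in (9). Since $(1-1/m)^{m-1}\le1/2$, we get $1-m^{-1/N}\le2/H$. As $H>2$,

$$\frac{\ln m}N\le-\ln(1-2/H)\le\frac2{H-2}.$$

(iii) Put $\Lambda:=\ln(\gamma/(2\gamma-1))$, so that $1/H=1-e^{-\Lambda}$. We have $\Lambda\le\Lambda_0$, where $\Lambda_0$ is the value at $\gamma_0$. Fix $\varepsilon\in(0,1)$.

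Suppose that $N\le(1-\varepsilon)\ln m/\Lambda$, and take $u=e^{-(1+\varepsilon)\Lambda}$. Then $u^N\ge m^{-(1-\varepsilon^2)}$, so the second factor in (9) tends to one uniformly. By concavity of $1-e^{-x}$,

$$H(1-u)=1+e^{-\Lambda}\frac{1-e^{-\varepsilon\Lambda}}{1-e^{-\Lambda}}\ge1+\varepsilon e^{-\Lambda_0}.$$

Hence (9) fails once $m$ exceeds a bound depending only on $\varepsilon$ and $\gamma_0$.

Conversely, take $N-1=\lceil(1+\varepsilon)\ln m/\Lambda\rceil$. Then

$$\frac1H-\lambda_{m,N}\ \ge\ e^{-\Lambda/(1+\varepsilon)}-e^{-\Lambda}-\frac{4\Lambda}{\ln m}\ \ge\ \Lambda\Big(\frac{\varepsilon e^{-\Lambda_0}}{1+\varepsilon}-\frac4{\ln m}\Big).$$

This is positive for large $m$, uniformly in $\gamma$, so Theorem 3 applies. Rounding is negligible because $\ln m/\Lambda\ge\ln m/\Lambda_0\to\infty$.

None of these arguments uses the values of the table probabilities. □

### A.7 Proof of Theorem 5

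The rule $y\mapsto F(cy)/c$ satisfies the same hypotheses as $F$ for every $c>0$. It therefore suffices to treat $\sigma=9$.

*The MDP.* The states are $-1,0,\dots,d+1$. State $-1$ is absorbing with zero reward. From state $d+1$, every action leads to $d$ with zero reward. Set

$$x_{-1}:=0,\qquad x_i:=6(2\gamma)^i,\qquad h_i:=\gamma x_{i-1}\qquad(0\le i\le d).$$

Thus $h_0=0$, and $h_i=x_i/2$ for $i\ge1$. Let $u\in(0,1)$ be a parameter to be chosen. Each state $i\in\{0,\dots,d\}$ has one optimal action $a_i$ and $m-1$ *decoys*.

- The optimal action leads to $i-1$ with a reward uniform on $[-1,1]$.
- With probability $1-u$, a decoy leads to $i-1$ with reward $-(x_i-h_i)$.
- With probability $u$, a decoy leads to $-1$ with a reward uniform on $[-h_i-3,-h_i+3]$.

Decoys have negative mean reward, so $V^*=0$. The noise level is at most 9 at state 0 and at most 3 elsewhere.

The entries at state $-1$ stay zero. Since $x_i-h_i\ge3$ and $F$ lies within the range of its inputs, induction shows that all entries and targets at $i\in\{0,\dots,d\}$ stay in $[-x_i,3/(1-\gamma)]$. Put $B:=x_d+3/(1-\gamma)$.

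*Randomization.* Choose $a_0,\dots,a_d$ independently and uniformly. Run the algorithm in continuous time, giving each entry of table $j$ an independent Poisson clock of rate $p_j$. The sequence of updates then has the required i.i.d. law. Define

$$D_{i,j}(t):=F_j(Q_t(i))+x_i\in[0,B],\qquad\delta_i:=\limsup_{t\to\infty}\max_j\mathbb ED_{i,j}(t),$$

so that $\delta_{-1}=0$. We will show that $\delta_d\le1$, which says that the output at state $d$ stays near its lowest possible value.

Fix $i\in\{0,\dots,d\}$ and $t$. The states below $i$ evolve autonomously. Let $\mathcal G$ contain their optimal actions and their entire evolution. Given $\mathcal G$ and $a_i$, the $mN$ entries of $Q_t(i)$ are independent. Let $\mu$ be the conditional law of the optimal row and $\eta$ that of a decoy row. Neither law depends on $a_i$.

*Step 1: a matrix consisting only of decoys.* Given $\mathcal G$, let $Y$ have $m$ independent rows of law $\eta$. Write the conditional mean of its column $l$ as $-x_i+b_l$, where $b_l\ge0$. We claim that

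$$\mathbb E[F_j(Y)+x_i\mid\mathcal G]\le\max_lb_l.$$

To see this, replace each entry independently, with probability $\tau$, by a constant that makes its mean equal to $-x_i+\max_lb_l$. These constants are at least $-x_i$. Definition 3 applies to the modified matrix, and $F_j+x_i\ge0$ on it. The matrix is unchanged with probability at least $(1-\tau)^{mN}$, independently of $Y$. Letting $\tau\downarrow0$ proves the claim.

A decoy target for table $l$ at time $t'$ exceeds $-x_i$ in expectation by at most $uB+\gamma\,\mathbb ED_{i-1,l}(t')$. An entry is an average of its initial value and its past targets. The weights depend only on its own clock, which is independent of $\mathcal G$, and the expected weight of any fixed initial period tends to zero. Hence $\limsup_t\mathbb Eb_l\le uB+\delta_{i-1}$, and

$$\limsup_{t\to\infty}\mathbb E[F_j(Y)+x_i]\le N(uB+\delta_{i-1}).\tag{10}$$

*Step 2: a decoy can imitate the optimal row.* Let $n\ge1$ be the least integer with $(1-\alpha)^nB\le\alpha$. Call the clocks of a row *good* if, for every $l$, clock $l$ has rung at least $n$ times by time $t$, and $D_{i-1,l}\le1$ at its last $n$ rings. The clocks are independent of $\mathcal G$, and their last $n$ ring times tend to infinity in probability. Markov's inequality therefore gives

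$$\limsup_{t\to\infty}\mathbb P(\text{not good})\le Nn\,\delta_{i-1}.\tag{11}$$

Let $\mu'$ be the part of $\mu$ on which the clocks are good. We claim that

$$\mu'\le K\eta,\qquad K:=(3/u)^{Nn}.$$

Condition on $\mathcal G$ and on good clocks, and use the same clocks for an optimal row and a decoy row. In either row, an entry has the form

$$(1-\alpha)^nX+\sum_{k=0}^{n-1}\alpha(1-\alpha)^kT_k,$$

where $T_0,\dots,T_{n-1}$ are its latest targets and $X$ is its value before them. Condition also on the value $X$ in the optimal row and the corresponding value $\tilde X$ in the decoy row.

In the optimal row, the targets are independent, and each is uniform on an interval of length 2 inside $[-h_i-1,-h_i+2]$. We may replace $X$ by $\tilde X$ if we shift $T_0$ by $(1-\alpha)^n(X-\tilde X)/\alpha$. This shift has absolute value at most 1. After it, every target has density at most $1/2$ and is supported in $[-h_i-3,-h_i+3]$.

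Every decoy target has density at least $u/6$ on that interval. The density ratio is thus at most $3/u$ for each of the $Nn$ targets. Integrating over the earlier values and the clocks proves the claim.

*Step 3: the optimal row is hidden.* Let $\varphi:=d\mu'/d\eta$. Then $0\le\varphi\le K$ and $\int\varphi\,d\eta\le1$. Average over $a_i$. Given $\mathcal G$, the part of the law of $Q_t(i)$ on which the optimal row has good clocks has density

$$\Phi(Y):=\frac1m\sum_a\varphi(Y_{a\cdot})$$

with respect to $\eta^{\otimes m}$. This density has mean at most 1 and variance at most $K/m$, so $\mathbb E(\Phi-1)_+\le\sqrt{K/m}$. Since $0\le F_j+x_i\le B$,

$$\mathbb ED_{i,j}(t)\le\mathbb E[F_j(Y)+x_i]+B\sqrt{K/m}+B\,\mathbb P(\text{not good}).$$

Put $A:=2NBn$ and assume $m\ge K/u^2$. Then (10) and (11) give

$$\delta_i\le Au+A\delta_{i-1},\qquad\text{and hence}\qquad\delta_d\le uA^{d+2}.$$

Choose $u:=A^{-(d+2)}$, so that $\delta_d\le1$. With constants depending only on $\gamma$, $N$ and $\alpha$, we have $\ln B=O(d)$, $n=O(d)$ and $\ln(1/u)=O(d^2)$. Thus $\ln(K/u^2)=O(d^3)$, and $m\ge\exp(Cd^3)$ suffices.

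*Step 4: conclusion.* At state $d+1$, the optimal action values are zero, while the targets of table $j$ equal $\gamma(D_{d,j}-x_d)$. The averaging argument of Step 1 shows that the error $e(t)$ of the continuous-time process satisfies

$$\liminf_{t\to\infty}\mathbb Ee(t)\ge\gamma(x_d-1)\ge\tfrac52(2\gamma)^d.$$

This expectation averages over finitely many choices of $(a_0,\dots,a_d)$. For at least one fixed choice, the same bound holds with $\limsup$ in place of $\liminf$.

Finally, the number of updates by time $t$ is independent of the sequence of updates. Hence $\mathbb Ee(t)$ is a Poisson average of the bounded sequence $\mathbb Ee_k$, and

$$\limsup_{k\to\infty}\mathbb Ee_k\ge\tfrac52(2\gamma)^d\ge\tfrac{\sigma}{4}(2\gamma)^d.\qquad\square$$
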